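\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,algorithm,algpseudocode}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eop}{\hfill$\blacksquare$}

\title{Long-Horizon Constrained MDPs With Both Additive And Multiplicative
Utilities:\\ Solvable With Memory, Undecidable Without}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies constrained Markov decision processes (MDPs) with additive
and multiplicative utilities over long horizons. For every finite MDP, we
determine which long-run requirements one history-dependent policy can meet
together, up to an arbitrarily small loss in the additive ones. The
requirements may include any number of bounds on average costs, and of upper
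and lower bounds on the growth of expected products. For irreducible,
nondegenerate models, we deduce that the finite-horizon problem of Uday Kumar,
Bhat, Kavitha and Hemachandra, posed over all policies, is asymptotically
solved by an eigenvalue test and convex programs whose size does not depend on
the horizon. Over Markov policies no effective exact solution exists: the sign
of the long-run value is undecidable, even with one additive term, one
multiplicative term and no constraints.
\end{abstract}

\section{Introduction}

In this paper, we study constrained MDPs (CMDPs) in which the objective and
each constraint has the form
\[
\E\Big[\sum_{t<T}r(X_t,A_t,X_{t+1})+\alpha\prod_{t<T}f(X_t,A_t,X_{t+1})\Big].
\]
The product is a risk-sensitive cost when $\alpha>0$. When $\alpha<0$ it is a
reward, such as a survival probability. Uday Kumar, Bhat, Kavitha and
Hemachandra \cite{UBKH} introduced this class in search of a method that
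remains usable for large $T$. They optimize over Markov policies and obtain a
bilinear program (BLP) of size linear in $T$. The earlier linear program (LP)
of \cite{KKH} is exponential in $T$. Other methods use fixed points with random
restarts \cite{SK}, truncation of a discounted problem \cite{UBKH2}, or a state
augmented by the accumulated cost \cite{MP}.

For undiscounted long horizons, a single product is well understood, both as a
cost \cite{HM,CH} and as a reward \cite{AB}; see the survey \cite{BB}. Borkar
\cite{Borkar} adds one risk-sensitive constraint through a Lagrange multiplier,
working with stationary policies and their mixtures. To our knowledge, the
optimum over all policies has not been determined even for one additive cost
under one multiplicative constraint. We prove three results.

\noindent$\bullet$ Theorem \ref{t1} solves the long-run problem for every
finite MDP, with any number of additive terms and of multiplicative terms of
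both signs. It needs no recurrence or constraint qualification.

\noindent$\bullet$ Theorem \ref{t2} finds the large-$T$ value of the problem of
\cite{UBKH}, over all policies, in irreducible models. Outside boundary cases,
the value is either exponentially large in absolute value or within
$O(\sqrt{T\log T})$ of $T$ times the value of an ordinary LP.

\noindent$\bullet$ Theorem \ref{t3} shows that the corresponding question for
Markov policies, and so for the BLP, is undecidable.

Several ingredients come from elsewhere. Our fallback policy applies the
half-space idea of Blackwell \cite{Black} through exponential weights
\cite{CL}; see \cite{CV} for its use in mean-payoff games. Leaving a policy that
is good on average for a safe one is the idea of beyond-worst-case synthesis
\cite{BFRR,CR}. Our linear system is that of \cite{HK}, with inequalities for
each end component as in \cite{RV,CR}, where the constraints are pathwise. Our
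formula for rewards extends the unconstrained formula of \cite{AB}.
Undecidability is known for MDPs whose state is \emph{unobserved}
\cite{MHC,CLSZ}. Here the state is observed, and the new point is that one
multiplicative term can make a Markov controller ignore it.

\subsection*{A Lock-down Example}
Each of $n$ periods consists of two steps, so $T=2n$. From a decision state the
system moves to one of two equally likely states, and then returns. Staying
open is free, and multiplies the number of infections by $2$ or $1/4$ according
to the state reached. A lock-down costs $1$ and multiplies it by $8/9$. We
minimize the expected lock-down cost plus the expected product.

Suppose a Markov policy locks down $p$ times in expectation. By the AM--GM
inequality its cost is at least $p+(9/8)^{n-2p}\ge n/2-O(1)$. Now let the
controller stay open until the product after some period $t$ exceeds
$e^{\sqrt n}(8/9)^t$, and lock down from then on. The final product is at most
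$\frac94e^{\sqrt n}(8/9)^n$. Since $\frac12\log 2+\frac12\log\frac14<\log\frac89$,
a lock-down occurs with probability $e^{-\Omega(\sqrt n)}$. So the Markov value
grows linearly, while the true value tends to zero.

\section{Model Formulation and Problem Statement}

Let $\X$ be a set of $m$ states, $\A$ a finite action set, $Q$ the transition
law and $s$ the initial state. A \emph{transition} is a triple $(x,a,x')$ with
$Q(x'|x,a)>0$. For a function $h$ on transitions, put
\[
S_T(h):=\sum_{t<T}h(X_t,A_t,X_{t+1}),\qquad
\bar h(x,a):=\sum_{x'}Q(x'|x,a)h(x,a,x').
\]
A \emph{policy} may randomize and use the whole history. A countable mixture of
policies is again a policy: take the conditional law of each action given the
history. A \emph{Markov} policy is a sequence of randomized rules $d_t(a|x)$.
The expected frequencies of a policy are
$\mu_T(x,a):=\frac1T\sum_{t<T}P(X_t=x,A_t=a)$. The MDP is \emph{irreducible} if
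every deterministic stationary rule gives an irreducible chain.

Throughout, the data do not depend on time and the factors $f$ are strictly
positive. Given $r_i$, $f_i=e^{c_i}$ and $\alpha_i\in\mathbb R$ for
$0\le i\le K$, the finite-horizon problem is
\begin{equation}\tag{$P_T$}\label{PT}
V_T:=\inf_\pi w_0^\pi\quad\text{subject to}\quad w_i^\pi\le Tb_i\ \ (1\le i\le K),
\qquad w_i^\pi:=\E^\pi_s\big[S_T(r_i)+\alpha_ie^{S_T(c_i)}\big],
\end{equation}
with $\inf\emptyset=+\infty$. Its value over Markov policies, which is the
quantity studied in \cite{UBKH}, is written $V_T^{\rm MR}$. We keep $\alpha_i$
fixed as $T$ grows, and therefore do not rescale $f_i$ into $[0,1]$.

The long-run problem is given by three finite families $(r_i)_{i\in I}$,
$(c_j)_{j\in J}$ and $(g_k)_{k\in L}$. It asks for a policy with
\begin{align}
\limsup_{T}\tfrac1T\,\E_s S_T(r_i)&\le\varepsilon\quad(i\in I),\label{add}\\
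\limsup_{T}\tfrac1T\log\E_s e^{S_T(c_j)}&\le0\quad(j\in J),\label{up}\\
\liminf_{T}\tfrac1T\log\E_s e^{S_T(g_k)}&\ge0\quad(k\in L).\label{low}
\end{align}
Other thresholds are absorbed by subtracting constants from the functions, and
any one criterion is optimized by varying its threshold. If $J$ is empty we add
the vacuous member $c\equiv-1$. A policy satisfying \eqref{up} is called
\emph{safe} from $s$. We write $Y_t^j:=S_t(c_j)$, $Y_t:=(Y^j_t)_{j\in J}$ and
$B:=\max_j\|c_j\|_\infty$.

\subsection{Comparison and Special Cases}
\noindent$\bullet$ Condition \eqref{add} alone is the multichain average-cost
CMDP \cite{HK}.

\noindent$\bullet$ A single condition \eqref{up} or \eqref{low} is
risk-sensitive cost minimization \cite{CH} or reward maximization \cite{AB}.

\noindent$\bullet$ Two conditions \eqref{up} give the problem of \cite{Borkar},
now over all policies.

\noindent$\bullet$ One condition \eqref{add} and one condition \eqref{up} give
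the long-run form of the problem in \cite{KKH}.

\section{Equivalent Programs And Main Results}

\subsection{Equivalent Programs}

\emph{The stable set.} For $W\subseteq\X$, let $\A_W(x)$ be the set of actions
at $x$ all of whose successors lie in $W$. Call $W$ \emph{closed} if
$\A_W(x)\neq\emptyset$ for all $x\in W$. Let $\Delta$ be the simplex of
probability vectors on $J$. For nonempty closed $W$, $\theta\in\Delta$ and rules
$d$ with $d(x)\in\A_W(x)$, define
\[
M_d(\theta)_{xx'}:=Q(x'|x,d(x))\,e^{\sum_j\theta_jc_j(x,d(x),x')}
\quad(x,x'\in W),\qquad \rho_W(\theta):=\min_d\rho(M_d(\theta)),
\]
where $\rho$ is the spectral radius. Call $W$ \emph{stable} if it is empty, or
if it is closed and $\rho_W\le1$ on $\Delta$. Proposition \ref{p1} shows that
there is a largest stable set $W^*$. Let $G$ be the directed multigraph on
$W^*$ whose edges are the transitions $(x,a,x')$ with $a\in\A_{W^*}(x)$.

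\emph{The linear program.} An \emph{end component} is a nonempty closed set
$U\subseteq W^*$ that is strongly connected under the actions $\A_U$. The
maximal end components are disjoint. Take variables $\mu(x,a),y(x,a)\ge0$ for
$x\in W^*$ and $a\in\A_{W^*}(x)$. An omitted argument is summed over. Let
$\mathcal M$ be the set of $\mu$ for which some $y$ satisfies
\begin{align}
\mu(x)&=\sum_{x',a}\mu(x',a)Q(x|x',a)&&(x\in W^*),\label{L1}\\
\mu(x)+y(x)&=\mathbf 1_{\{x=s\}}+\sum_{x',a}y(x',a)Q(x|x',a)&&(x\in W^*),\label{L2}\\
\sum_{x\in U}\sum_a\mu(x,a)\bar c_j(x,a)&\le0
&&(j\in J,\ U\text{ a maximal end component}).\label{L3}
\end{align}
If $s\in W^*$, summing \eqref{L2} shows that $\mu$ has mass one. So
$\mathcal M$ is a compact polytope.

\emph{The entropy program.} A \emph{route} is a sequence $G_1,\dots,G_p$ of
distinct strongly connected components of $G$, with $s\in G_1$ and an edge from
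each component to the next. A \emph{flow} on the route is a tuple
$(\nu_1,\dots,\nu_p)$ of total mass one. Here $\nu_l$ is a nonnegative weight on
the edges inside $G_l$, with inflow equal to outflow at every state. Put
\[
H(\nu):=\sum_{x,a,x'}\nu(x,a,x')\log\frac{\nu(x,a,x')}{\nu(x,a)Q(x'|x,a)},
\]
where terms with $\nu(x,a,x')=0$ vanish. The function $H$ is continuous, convex
and positively homogeneous. Define
\begin{equation}\label{R}
R(g):=\max_{\text{routes, flows}}\ \min_{0\le i\le p,\ j\in J}
\Big\{\sum_{l\le i}\ip{\nu_l}{g-c_j}+\sum_{l>i}\big(\ip{\nu_l}{g}-H(\nu_l)\big)\Big\}.
\end{equation}
For each route this is a concave maximization over a polytope.

\subsection{Main Results}

\begin{thm}\label{t1}{\bf [The long-run problem]}
In any finite MDP, the following are equivalent.
\begin{itemize}
\item[(i)] For every $\varepsilon>0$, some policy satisfies
\eqref{add}--\eqref{low}.
\item[(ii)] We have $s\in W^*$, some $\mu\in\mathcal M$ satisfies
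$\ip{\mu}{\bar r_i}\le0$ for all $i\in I$, and $R(g_k)\ge0$ for all $k\in L$.
\end{itemize}
\end{thm}

Thus, once the process is confined to $W^*$, a bound on $\E\prod f$ restricts
the additive costs only through the \emph{mean} of $\log f$. Also, given
\eqref{up}, the requirements \eqref{low} conflict neither with each other nor
with \eqref{add}. The $\varepsilon$ cannot be removed. If the lock-down in the
example is irreversible, safe policies can have arbitrarily small average cost,
but not zero.

Now consider \eqref{PT} in an irreducible MDP. Take $J=\{i:\alpha_i>0\}$, with
the convention above if it is empty, and $L=\{i:\alpha_i<0\}$. Put
\[
\rho^*:=\max_{\theta\in\Delta}\rho_\X(\theta),\qquad
R_i:=\max_\nu\min\Big\{\ip{\nu}{c_i}-H(\nu),\ \min_{j\in J}\ip{\nu}{c_i-c_j}\Big\},
\qquad F:=\{i\in L:R_i>0\}.
\]
Here $\nu$ ranges over probability weights on transitions with inflow equal to
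outflow. If $\rho^*\le1$, then $W^*=\X$, there is one route, and $R_i=R(c_i)$.
Over probability vectors $\mu$ on $\X\times\A$ satisfying \eqref{L1}, consider
\begin{equation}\tag{$LP$}\label{LP}
v^*:=\min\ip{\mu}{\bar r_0}\quad\text{subject to}\quad
\ip{\mu}{\bar r_i}\le b_i\ \ (i\ge1,\ i\notin F),\qquad
\ip{\mu}{\bar c_j}\le0\ \ (j\in J).
\end{equation}
It is \emph{strictly feasible} if the displayed inequalities can all hold
strictly.

\begin{thm}\label{t2}{\bf [Solution using LP]}
Let the MDP be irreducible.
\begin{itemize}
\item[(a)] If $\rho^*>1$, then $V_T\ge e^{\gamma T}$ for some $\gamma>0$ and all
large $T$.
\end{itemize}
Suppose instead that $\rho^*<1$ and that $R_i\ne0$ for all $i\in L$.
\begin{itemize}
\item[(b)] If \eqref{LP} is infeasible, the conclusion of (a) holds.
\item[(c)] If \eqref{LP} is strictly feasible and $0\notin F$, then
\[
Tv^*-O(\log T)\ \le\ V_T\ \le\ Tv^*+O(\sqrt{T\log T}).
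\]
\item[(d)] If \eqref{LP} is strictly feasible and $0\in F$, then
$V_T=-e^{(R_0+o(1))T}$.
\end{itemize}
\end{thm}

\begin{thm}\label{t3}{\bf [Markov policies]}
Consider instances of \eqref{PT} with $K=0$, $\alpha_0=1$, five actions,
rational $r_0,f_0,Q$, all transition probabilities positive, and $\rho^*<1$.
\begin{itemize}
\item[(a)] The limit of $V_T/T$ exists, and it is decidable whether it is
negative.
\item[(b)] No algorithm distinguishes the instances with $V_T^{\rm MR}\ge0$ for
all $T$ from those with $\limsup_TV_T^{\rm MR}/T<0$. It is also undecidable
whether some safe Markov policy has $\limsup_T\E S_T(r_0)/T<0$.
\end{itemize}
\end{thm}

\section{Algorithm}

All our policies follow a nominal plan and abandon it at most once, in favour
of the fallback policy $\sigma$ of Algorithm \ref{a1}. Algorithm \ref{a2}
attains the upper bound in Theorem \ref{t2}(c). Its constants $\varepsilon$ and
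$D$ are fixed in the proof and do not depend on $T$.

\begin{algorithm}[h]
\caption{Fallback policy $\sigma$ on a stable set $W$}\label{a1}
\begin{algorithmic}
\For{$n=1,2,\dots$}
\State Let $Y$ be the vector of sums of the $c_j$ since $\sigma$ was started.
\State Choose $\theta\in\Delta$ with $\theta_j$ proportional to $e^{Y^j/n}$.
\State Follow a rule attaining $\rho_W(\theta)$ for $\lceil\sqrt n\rceil$ steps.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[h]
\caption{Policy for \eqref{PT}}\label{a2}
\begin{algorithmic}[1]
\State For each $i\in F$, with probability $1/T$, use the policy of Proposition
\ref{p3}(ii) for the reward $c_i$ and the costs $(c_j+\varepsilon)_{j\in J}$.
Otherwise continue.
\State Put $\eta=D\sqrt{(\log T)/T}$ and $\mu=(1-\eta)\mu^*+\eta\mu^\circ$,
where $\mu^*$ is optimal and $\mu^\circ$ is strictly feasible for \eqref{LP}.
\State Use the stationary rule $\mu(x,a)/\mu(x)$ while
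$\max_jY^j_t\le\eta\varepsilon(T/2-t)$.
\State At the first violation, start $\sigma$ for the costs
$(c_j+2\varepsilon)_{j\in J}$.
\end{algorithmic}
\end{algorithm}

\subsection*{Complexity comparison}
The programs of \cite{KKH} and \cite{UBKH} are exact at each horizon for their
formulations, and their sizes are exponential and linear in $T$ respectively.
Ours are asymptotic and do not involve $T$. Problem \eqref{LP} has $m|\A|$
variables, and each $R_i$ is a concave program in at most $m^2|\A|$ variables.
In a general MDP there can be exponentially many routes.

By Lemma \ref{l1}, $\rho_W(\theta)$ is found by bisection on a linear
feasibility problem. Also $\log\rho_W$ is $B$-Lipschitz for the $\ell_1$ norm,
so $\rho^*$ can be approximated on a grid in $\Delta$. With one multiplicative
cost, $\Delta$ is a single point. The grid is exponential in $|J|$, and the next
statement shows that the test is indeed hard when $|J|$ is unbounded. Compare
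\cite{MT} for approachability.

\begin{prop}\label{p0}
If $|J|$ is part of the input, it is NP-hard to distinguish $\rho^*\ge2$ from
$\rho^*\le1/2$, even with two states.
\end{prop}

\section{Proof of theorems}

Theorems \ref{t1} and \ref{t2} rest on three propositions, which are proved in
the Appendix.

\begin{prop}\label{p1}
The states that admit a safe policy form the largest stable set $W^*$. A safe
policy almost surely uses only edges of $G$. There is a nondecreasing function
$\Gamma\ge1$ with $\log\Gamma(T)=o(T)$ such that
$\E^\sigma_xe^{Y_T^j}\le\Gamma(T)$ for all $x\in W^*$, $j$ and $T$.
\end{prop}

Hence a policy that uses edges of $G$ until a stopping time $\tau$, and then
starts $\sigma$, satisfies
\begin{equation}\label{switch}
\E e^{Y_T^j}\le\Gamma(T)\,\E e^{Y^j_{\tau\wedge T}}.
\end{equation}

\begin{prop}\label{p2}
Let $s\in W^*$. (i) Under a safe policy, every limit point of $\mu_T$ lies in
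$\mathcal M$. (ii) For $\mu\in\mathcal M$ and $\varepsilon>0$, some safe policy
has $\limsup_T\|\mu_T-\mu\|_1\le\varepsilon$.
\end{prop}

\begin{prop}\label{p3}
Let $s\in W^*$. (i) Every safe policy has
$\limsup_T\frac1T\log\E e^{S_T(g)}\le R(g)$. If $W^*=\X$ and $G$ is strongly
connected, the same bound holds along any sequence of horizons and policies
$\pi_T$ with $\E^{\pi_T}e^{Y_T^j}\le e^{o(T)}$ for all $j$. (ii) Some safe
policy has $\liminf_T\frac1T\log\E e^{S_T(g)}\ge R(g)$.
\end{prop}

\textbf{Proof of Theorem \ref{t1}:} Assume (i). Propositions \ref{p1} and
\ref{p3} give $s\in W^*$ and $R(g_k)\ge0$. For each $\varepsilon$, Proposition
\ref{p2} gives $\mu\in\mathcal M$ with all $\ip{\mu}{\bar r_i}\le\varepsilon$.
Since $\mathcal M$ is compact, (ii) follows.

Assume (ii). Mix the policy of Proposition \ref{p2}(ii) with the policies of
Proposition \ref{p3}(ii) for the $g_k$, giving the latter small positive
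weights. A finite mixture of safe policies is safe. A positive weight preserves
a lower bound on an exponential rate. The additive averages change by an
arbitrarily small amount. \eop

\medskip
\textbf{Proof of Theorem \ref{t2}:} For (a), take $\theta$ attaining $\rho^*$.
By Lemma \ref{l1}, every policy has
$\sum_j\E e^{Y^j_T}\ge\E e^{\theta\cdot Y_T}\ge C(\rho^*)^T$, with $C>0$
independent of the policy. So $w_j\ge e^{\gamma T}$ for some $j\in J$. For large
$T$, either $j=0$ or the policy is infeasible.

\emph{Lower bounds in (b)--(d).} Along some sequence of horizons, let $\pi_T$ be
feasible with $w_0\le e^{o(T)}$. The additive terms are $O(T)$, so
$\E e^{Y_T^j}\le e^{o(T)}$ for $j\in J$. Proposition \ref{p3}(i) gives
\begin{equation}\label{rew}
\E e^{S_T(c_i)}\le e^{(R_i+o(1))T}\qquad(i\in L).
\end{equation}
For $i\notin F$ we have $\alpha_i\ge0$ or $R_i<0$. Using this and Jensen's
inequality,
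\begin{equation}\label{approx}
T\ip{\mu_T}{\bar r_i}\le w_i+o(1)\quad(i\notin F),\qquad
T\ip{\mu_T}{\bar c_j}\le\log\E e^{Y^j_T}\quad(j\in J).
\end{equation}
Also $\mu_T$ satisfies \eqref{L1} up to $1/T$. So its limit points are feasible
for \eqref{LP}, which proves (b).

For the lower bound in (c) we may assume $w_0\le Tv^*$. Then
$\E e^{Y^j_T}=O(T)$, and $\mu_T$ violates the constraints of \eqref{LP} by
$O((\log T)/T)$. Weighting the constraints by an optimal dual solution gives
$\ip{\mu_T}{\bar r_0}\ge v^*-O((\log T)/T)$. Now apply \eqref{approx} with
$i=0$. For the lower bound in (d) we may assume $w_0\le0$, and \eqref{rew} gives
$w_0\ge-e^{(R_0+o(1))T}$.

\emph{Upper bounds.} Choose $\varepsilon>0$ such that
$e^{2\varepsilon}\rho^*\le1$, $\varepsilon<R_i$ for $i\in F$, and $\mu^\circ$ has
slack $\varepsilon$ in the displayed inequalities of \eqref{LP}. Then $\X$ is
stable for the costs $c_j+2\varepsilon$. The corresponding fallback policy
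satisfies $\E_xe^{Y^j_t}\le\Gamma(t)e^{-2\varepsilon t}\le Ce^{-\varepsilon t}$.

Consider Steps 2--4 of Algorithm \ref{a2}, with $T$ so large that $\eta\le1$.
Every randomized stationary rule gives an irreducible chain. By compactness, the
normalized solutions of its Poisson equations are bounded uniformly in the rule.
So, under the rule of Step 3, $S_t(h)-t\ip{\mu}{\bar h}$ is a martingale with
uniformly bounded increments plus $O(1)$, for $h=r_i$ and $h=c_j$.

Let $\tau$ be the switching time. Since $\ip{\mu}{\bar c_j}\le-\eta\varepsilon$,
a switch requires a deviation larger than $\eta\varepsilon T/2$. The maximal
Azuma inequality gives $P(\tau\le T)=O(1/T)$ if $D$ is large. Hence
$\E S_T(r_i)=T\ip{\mu}{\bar r_i}+O(1)$. With $\tau'=\tau\wedge T$, we have
$Y^j_{\tau'}\le\eta\varepsilon(T/2-\tau')+B+\varepsilon$. Therefore
\[
\E e^{Y^j_T}\le C\,\E e^{Y^j_{\tau'}-\varepsilon(T-\tau')}
=O(e^{-\eta\varepsilon T/2})=o(1).
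\]

Now include Step 1. It changes the additive terms by $O(1)$. The policy that it
uses for $i\in F$ is safe for the costs $c_j+\varepsilon$, so it also has
$\E e^{Y^j_T}=o(1)$. This shift of the costs lowers $R_i$ by at most
$\varepsilon$. Altogether,
\[
w_i\le T\ip{\mu}{\bar r_i}+O(1)\quad(i\notin F),\qquad
w_i\le-e^{(R_i-\varepsilon-o(1))T}\quad(i\in F).
\]
For $i\ge1$ outside $F$ we have $\ip{\mu}{\bar r_i}\le b_i-\eta\varepsilon$, so
the policy is feasible for large $T$. Part (c) follows from
$\ip{\mu}{\bar r_0}=v^*+O(\eta)$. Part (d) follows because $\varepsilon$ can be
arbitrarily small. \eop

\medskip
\textbf{Proof of Theorem \ref{t3}:} We drop the index $0$.

(a) By Jensen's inequality, the stationary frequencies of a rule attaining
$\rho^*$ satisfy $\ip{\mu}{\bar c}\le\log\rho^*<0$. So \eqref{LP} is strictly
feasible and $V_T/T\to v^*$. Taking convex combinations shows that $v^*<0$ if
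and only if both of the following hold:
\begin{itemize}
\item some stationary $\mu$ has $\ip{\mu}{\bar r}<0$;
\item some stationary $\mu$ has $\ip{\mu}{\bar r}\le0$ and $\ip{\mu}{\bar c}<0$.
\end{itemize}
The first is a rational LP. The second need only be checked at the vertices of a
rational polytope. There $\ip{\mu}{\bar c}$ is a rational combination of
logarithms of rationals. Its sign is found by clearing denominators and
exponentiating.

(b) We use the undecidability of the emptiness problem for probabilistic
automata with two letters and a strict cut point \cite{BC}. After subtracting
the acceptance vector from the cut point, the problem reads as follows. We are
given rational stochastic $n\times n$ matrices $P_+,P_-$ and a rational vector
$u\in[-1,1]^n$. Is there a word $\omega$ over $\{+,-\}$, possibly empty, whose
matrix product satisfies $(P_\omega u)(1)<0$?

\emph{Construction.} Let $\X=\{1,\dots,n\}\times\{\pm1\}$, so $m=2n$. Let
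$s=(1,1)$, $\A=\{-2,-1,0,1,2\}$ and $\eta=1/(36m)$. Extend $u$ by
$u(q,\xi)=\xi u(q)$. Define stochastic matrices $\hat P_a$ on $\X$ as follows.
The matrices $\hat P_{\pm2}$ apply $P_\pm$ to $q$ and keep $\xi$. The matrices
$\hat P_{\pm1}$ are the identity. The matrix $\hat P_0$ sends every state to
$s$. Put
\[
Q(x'|x,a)=\frac{1-\eta}m+\eta\hat P_a(x,x'),\qquad
f(x,a,x')=\frac{2^a}{m\,Q(x'|x,a)},\qquad
r(x,a,x')=-a+\eta\,u(x)\mathbf 1_{\{a=0\}}.
\]
We call the last term the \emph{payment}. The constant action $-2$ shows that
$\rho^*\le1/4$. Since $Qf=2^a/m$ does not depend on the states, every Markov
policy satisfies
\begin{equation}\label{prod}
\E\prod_{t<T}f=\prod_{t<T}z_t,\qquad z_0=\sum_ad_0(a|s)2^a,\qquad
z_t=\frac1m\sum_{x,a}d_t(a|x)2^a\quad(t\ge1).
\end{equation}
If a function $h$ is odd in $\xi$ and $a\ne0$, then
$\sum_{x'}Q(x'|\cdot,a)h(x')=\eta\hat P_ah$, which is again odd. Suppose the
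rules at times $t',\dots,t-1$ are constant nonzero actions, and that their
entries $\pm2$ spell the word $\omega$. Extending $P_\omega u$ to an odd
function, we get
\begin{equation}\label{odd}
\E u(X_t)=\eta^{t-t'}\,\E(P_\omega u)(X_{t'}).
\end{equation}
The last expectation equals $(P_\omega u)(1)$ if $t'=0$. It equals
$\eta(P_\omega u)(1)$ if $d_{t'-1}$ is the constant action $0$.

\emph{Suppose some $\omega$ has $(P_\omega u)(1)<0$.} Ignore the state and
repeat the following block. Play $\omega$ with the actions $\pm2$, then actions
$\pm1$ until the actions sum to zero, then $0$. The partial sums of the actions
are bounded, and so is \eqref{prod}. By \eqref{odd}, all blocks after the first
have the same negative expected payment. So this Markov policy is safe, has
negative average cost, and shows that $\limsup_TV^{\rm MR}_T/T<0$.

\emph{Suppose there is no such word.} We claim that every Markov policy
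satisfies
\begin{equation}\label{key}
\E S_T(r)+\sum_{t<T}\log_2z_t\ge0\qquad\text{for all }T.
\end{equation}
Since $z\ge\log_2z$, \eqref{prod} and \eqref{key} give $V^{\rm MR}_T\ge0$. They
also show that no safe Markov policy has negative average cost. So the claim
completes the proof.

The left side of \eqref{key} is concave in each $d_t$ separately. Hence we may
take all rules deterministic. We may also take $d_0$ constant, as only $d_0(s)$
matters. At a time with a constant rule, the terms $-\E A_t$ and $\log_2z_t$
cancel.

If $d_t$ is not constant, two of the numbers $2^{d_t(x)}$ have ratio at least
$2$. Replacing both by their mean multiplies their product by at least $9/8$ and
leaves $z_t$ unchanged. The AM--GM inequality then gives
\[
\log_2z_t-\frac1m\sum_xd_t(x)\ge\frac{\log_2(9/8)}m\ge\frac1{6m}=6\eta.
\]
The law of $X_t$ is a mixture giving weight $1-\eta$ to the uniform law. So
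$\E A_t\le\frac1m\sum_xd_t(x)+4\eta$. The payment is at least $-\eta$. Thus time
$t$ contributes at least $\eta$ to \eqref{key}.

It remains to bound the payment at a time $t$ with $d_t\equiv0$. Let $t'\le t$
be least such that the rules at times $t',\dots,t-1$ are constant and nonzero.
If $t'=0$ or $d_{t'-1}\equiv0$, the expected payment is nonnegative by
\eqref{odd}. Otherwise $d_{t'-1}$ is not constant. We then charge the payment,
which is at least $-\eta$, to time $t'-1$. No time is charged twice, and
\eqref{key} follows. \eop

\section*{Conclusions}

Over all policies, the long-run CMDP with additive and multiplicative utilities
splits into an eigenvalue test, a linear program and one entropy program for
each reward. In irreducible models these also give the finite-horizon value for
large $T$. Over Markov policies, the long-run threshold problem is undecidable
already for the simplest combined objective. Our positive results do not cover
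factors that vanish or data that vary with time. Theorem \ref{t2} leaves open
reducible models and the boundary cases: $\rho^*=1$, some $R_i=0$, or an LP that
is feasible but not strictly so. Theorem \ref{t3} concerns an exact threshold
and does not rule out approximation.

\section{Appendix}

The following lemma is a standard form of the unconstrained eigenvalue equation
(cf.\ \cite{HM}). We include a proof that covers reducible models.

\begin{lemma}\label{l1}
Let $W$ be nonempty and closed, and let $\theta\in\Delta$. Then $\rho_W(\theta)$
is the largest $\lambda$ for which some $v\ge0$, $v\neq0$, satisfies
$M_d(\theta)v\ge\lambda v$ for all $d$. For such a $v$, every policy using only
the actions $\A_W$ satisfies
\[
\E_xe^{\theta\cdot Y_T}\ge\rho_W(\theta)^T\,v(x)/\|v\|_\infty.
\]
If the MDP is irreducible, $v$ can be taken strictly positive.
\end{lemma}

\textbf{Proof:} If $M_dv\ge\lambda v$ with $v\ge0$ and $v\ne0$, then
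$\rho(M_d)\ge\lambda$. Conversely, let $M_d^\delta$ be $M_d$ with $\delta>0$
added to each entry. The componentwise minimum $\min_dM^\delta_dv$ is attained
by a single rule, because rows are chosen independently. Brouwer's theorem gives
a positive probability vector $v_\delta$ with
$\min_dM_d^\delta v_\delta=\lambda_\delta v_\delta$. For the minimizing rule,
$\lambda_\delta=\rho(M^\delta_d)\ge\rho_W(\theta)$.

Let $\delta\to0$ along a subsequence. We obtain a probability vector $v$ and
$\lambda\ge\rho_W(\theta)$ with $M_dv\ge\lambda v$ for all $d$, and equality for
one $d$. Hence $\lambda=\rho_W(\theta)$. In the irreducible case the equality
forces $v>0$. Finally, $\lambda^{-t}e^{\theta\cdot Y_t}v(X_t)$ is a
submartingale. \eop

\medskip
\textbf{Proof of Proposition \ref{p1}:} Let $W$ be stable and run Algorithm
\ref{a1} from a state of $W$. Put $\Phi_n(y):=n\log\sum_je^{y_j/n}$. Then
$\max_jy_j\le\Phi_n(y)$. Also $\Phi_{n+1}\le\Phi_n+\log|J|$, because the
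derivative in $n$ is the entropy of a law on $J$. With $\theta_j$ proportional
to $e^{y_j/n}$, Hoeffding's lemma gives
\[
\Phi_n(y+z)-\Phi_n(y)=n\log\sum_j\theta_je^{z_j/n}
\le\theta\cdot z+\frac{\|z\|_\infty^2}{2n}.
\]
During block $n$, the increment $z$ of $Y$ satisfies $\|z\|_\infty\le2B\sqrt n$.
So the last term is at most $2B^2$.

The matrices $M=M_d(\theta)$ used by the algorithm have uniformly bounded
entries and spectral radius at most one. Write $M$ in Schur form, as a diagonal
matrix plus a strictly triangular one. A product with $m$ strictly triangular
factors vanishes. Hence $\|M^k\|_\infty\le C(k+1)^{m}$, uniformly in $\theta$.

Let block $n$ start at time $t_n$. For $k\le\lceil\sqrt n\rceil$, we obtain
\[
\E\big[e^{\Phi_{n+1}(Y_{t_n+k})}\,\big|\,\text{history up to }t_n\big]
\le C'n^m\,e^{\Phi_n(Y_{t_n})}.
\]
Time $T$ lies in a block with $n=O(T^{2/3})$. Iterating gives
$\E e^{Y^j_T}\le\exp(O(T^{2/3}\log T))$. So $\sigma$ is safe from every state of
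$W$, with a bound $\Gamma$ as stated.

Now let $W^\circ$ be the set of states that admit a safe policy. Take a safe
policy and a history $h$ of length $t$ with positive probability. Then
$\E e^{Y^j_T}\ge P(h)e^{-Bt}\E[e^{Y^j_T-Y^j_t}|h]$, so the continuation after $h$
is safe. Hence safe policies use only the actions $\A_{W^\circ}$, and $W^\circ$
is closed. Suppose $\rho_{W^\circ}(\theta)>1$ for some $\theta$. Lemma \ref{l1}
gives a state of $W^\circ$ from which $\E e^{\theta\cdot Y_T}$ grows
exponentially under every such policy. This contradicts safety, since
$e^{\theta\cdot y}\le\sum_je^{y_j}$. So $W^\circ$ is stable, and by the first
part it contains every stable set. \eop

\medskip
\textbf{Proof of Proposition \ref{p2}:} (i) Equation \eqref{L1} holds for
$\mu_T$ up to $1/T$, and so holds for a limit point $\mu$. The vectors
$y_t:=t\mu_t$, with $y_0=0$, satisfy
\[
P(X_t=x)+y_t(x)=\mathbf 1_{\{x=s\}}+\sum_{x',a}y_t(x',a)Q(x|x',a).
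\]
Averaging over $t<T$ shows that \eqref{L2} is solvable for $\mu_T$. The vectors
for which it is solvable form a projection of a polyhedron, which is closed. So
it is solvable for $\mu$.

By safety, $P(Y^j_T>\delta T)\le e^{-\delta T+o(T)}$ for each $\delta>0$. The
Borel--Cantelli lemma gives $\limsup_TY_T^j/T\le0$ almost surely. Under any
policy, the states visited infinitely often almost surely form an end component
\cite{deA}. So a maximal end component $U$ is either visited finitely often, or
contains $X_t$ for all large $t$. In both cases
\[
\limsup_T\frac1T\sum_{t<T}\mathbf 1_{\{X_t\in U\}}c_j(X_t,A_t,X_{t+1})\le0.
\]
These averages are bounded, so Fatou's lemma gives \eqref{L3}.

(ii) We first build a nominal policy with two phases. In the first phase, at
state $x$, we play $a$ with probability $y(x,a)/(\mu(x)+y(x))$. With the
remaining probability we end the phase. By \eqref{L2} and induction on time, the
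expected number of visits to $x$ in this phase is at most $\mu(x)+y(x)$. So the
phase ends almost surely, and it ends at $x$ with probability at most $\mu(x)$.
Since $\mu$ has mass one, this probability equals $\mu(x)$.

By \eqref{L1}, the support of $\mu$ splits into recurrent classes of the rule
$\mu(x,a)/\mu(x)$. Each class is an end component. Let $U$ be the maximal end
component in which the first phase ends. The second phase consists of rounds
$n=1,2,\dots$. In round $n$ we take each class $Z\subseteq U$ in turn. We reach
$Z$ by playing uniformly from $\A_U$, and then follow the rule for
$\lfloor n\mu(Z)/\mu(U)\rfloor$ steps.

Let $N_n$ count the transitions in round $n$, and put
$\mu^U(x,a,x'):=\mathbf 1_{\{x\in U\}}\mu(x,a)Q(x'|x,a)/\mu(U)$. The travel
times have bounded means. Counts over $O(n)$ steps of a finite irreducible chain
differ from their stationary values by $O(n)$ in mean square. Hence
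$\E\|N_n-n\mu^U\|_1=O(\sqrt n)$, and $\sum_n\|N_n-n\mu^U\|_1/n^2<\infty$ almost
surely. Kronecker's lemma gives $\sum_{k\le n}\|N_k-k\mu^U\|_1=o(n^2)$. So the
empirical transition frequencies converge almost surely to $\mu^U$. It follows
that $\mu_T\to\mu$. By \eqref{L3}, also $\lim_TY_T^j/T\le0$ almost surely.

By Egorov's theorem there is a deterministic, nondecreasing $\psi\ge0$ with
$\psi(t)=o(t)$ and
\[
P\big(\max_jY^j_t\le\psi(t)\text{ for all }t\big)\ge1-\varepsilon/2.
\]
Follow the nominal policy, and start $\sigma$ at the first violation. By
\eqref{switch}, $\E e^{Y^j_T}\le\Gamma(T)e^{\psi(T)+B}$, so the new policy is
safe. It departs from the nominal policy with probability at most
$\varepsilon/2$. This changes $\mu_T$ by at most $\varepsilon$ in $\ell_1$ norm.
\eop

\medskip
\textbf{Proof of Proposition \ref{p3}:} (i) The \emph{type} of a $T$-step path
from $s$ in $G$ consists of its route $G_1,\dots,G_p$, the $p-1$ connecting
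edges, and the vectors $N_l$ counting its edges inside each $G_l$. There are
polynomially many types. Put $t_0=0$ and $t_p=T$. For $0<i<p$, let $t_i$ be the
time of entry into $G_{i+1}$. The type determines $S_T(g)$, each $t_i$ and each
$Y_{t_i}$.

Fix a type $\mathcal K$ and indices $i,j$, and let $y$ be the value of
$Y^j_{t_i}$ on $\mathcal K$. Define a law $P'$ with the same policy but a
different transition law. For each $l>i$, at the times when paths of type
$\mathcal K$ move inside $G_l$, replace $Q(x'|x,a)$ by $N_l(x,a,x')/N_l(x,a)$
wherever the denominator is positive. The action probabilities cancel in the
likelihood ratio, so $P=P'\exp(-\sum_{l>i}H(N_l))$ on $\mathcal K$. The two laws
agree up to time $t_i$, so $P'(\mathcal K)\le P(Y^j_{t_i}=y)$. By Markov's
inequality,
\[
P(\mathcal K)\le\E\big[e^{Y^j_{t_i}}\big]\exp\Big(-y-\sum_{l>i}H(N_l)\Big).
\]
Safety gives $\max_{t\le T}\E e^{Y^j_t}\le e^{o(T)}$. Hence, for all $i$ and $j$,
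\[
\log\E\big[e^{S_T(g)};\mathcal K\big]\le
\sum_{l\le i}\ip{N_l}{g-c_j}+\sum_{l>i}\big(\ip{N_l}{g}-H(N_l)\big)+o(T).
\]
For each $T$, choose the type that contributes most. Take a subsequence
attaining the $\limsup$, along which the route is constant and $(N_l/T)_l$
converges. Inflow and outflow in $N_l$ differ by at most one at each state, so
the limit is a flow. The bound $R(g)$ follows from the continuity of $H$.

If $W^*=\X$, every policy uses only edges of $G$. If $G$ is also strongly
connected, then $p=1$ and only the times $0$ and $T$ occur above. This gives the
second assertion.

(ii) Fix $\varepsilon>0$. For a route and a flow, put
\[
\beta:=\sum_l\big(\ip{\nu_l}{g}-H(\nu_l)\big),\qquad
\kappa:=\max_{0\le i\le p,\ j\in J}\ \sum_{l\le i}\big(\ip{\nu_l}{c_j}-H(\nu_l)\big)\ge0.
\]
The minimum in \eqref{R} equals $\beta-\kappa$. By continuity, we can choose the
route and flow so that $\beta-\kappa\ge R(g)-\varepsilon$ and each $\nu_l$ is
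positive on every edge inside $G_l$.

For each $n$, define a law $\tilde P$ on $n$-step paths from $s$. In $G_l$,
choose $(a,x')$ with probability $\nu_l(x,a,x')/\nu_l(x)$, for
$\lceil n\|\nu_l\|_1\rceil$ steps. If $l<p$, then walk to $G_{l+1}$ along a path
of at most $m$ edges, fixed in advance for each starting state. Truncate the
result at time $n$.

Let $\tilde\pi$ choose actions with the same conditional probabilities as
$\tilde P$. For a history $h$ of length $t$ with $\tilde P(h)>0$, write
$P^{\tilde\pi}(h)=\tilde P(h)e^{-\Lambda_t}$. The increments of $\Lambda_t$ are
bounded. If $G_l$ has edges, the chain run in it is irreducible, with stationary
edge law $\nu_l/\|\nu_l\|_1$. The mean increment of $\Lambda_t$ under that law
is $H(\nu_l)/\|\nu_l\|_1$.

By the ergodic theorem, with $\tilde P$-probability tending to one,
$Y^j_t-\Lambda_t$ stays within $\varepsilon n$ of a piecewise linear function.
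Its corner values are $n\sum_{l\le i}(\ip{\nu_l}{c_j}-H(\nu_l))$. The same
reasoning applies to $S_t(g)-\Lambda_t$. Let $\mathcal G_n$ be the set of paths
of positive $\tilde P$-probability with
\[
\max_{t\le n,\ j\in J}(Y^j_t-\Lambda_t)\le(\kappa+\varepsilon)n,\qquad
S_n(g)-\Lambda_n\ge(\beta-\varepsilon)n.
\]
Then $\tilde P(\mathcal G_n)\ge1/2$ for all $n\ge n_0$, for some $n_0$.

Let $\pi_n$ follow $\tilde\pi$ until time $n$, or until the history is no longer
a prefix of a path in $\mathcal G_n$, and then start $\sigma$. One step before
the switch, the history is such a prefix. So \eqref{switch} gives, for all
$T\ge1$,
\[
\E^{\pi_n}e^{Y^j_T}\le\Gamma(T)e^B\sum_{t<n}\
\sum_{\text{prefixes }h\text{ of length }t}\tilde P(h)e^{Y^j_t-\Lambda_t}
\le\Gamma(T)e^Bn\,e^{(\kappa+\varepsilon)n}.
\]
On the other hand,
\[
\E^{\pi_n}e^{S_n(g)}\ge\sum_{h\in\mathcal G_n}\tilde P(h)e^{S_n(g)-\Lambda_n}
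\ge\tfrac12e^{(\beta-\varepsilon)n}.
\]
Mix the policies $\pi_n$, $n\ge n_0$, with weights proportional to
$e^{-(\kappa+2\varepsilon)n}$. The mixture has
$\E e^{Y^j_T}\le C_\varepsilon\Gamma(T)$ for some $C_\varepsilon\ge1$. Its term
$n=T$ shows that
\[
\liminf_T\tfrac1T\log\E e^{S_T(g)}\ge\beta-\kappa-3\varepsilon\ge R(g)-4\varepsilon.
\]
Finally, mix these policies over $\varepsilon=1/k$, $k\ge1$, with weights
proportional to $2^{-k}/C_{1/k}$. The result is safe and attains $R(g)$. \eop

\medskip
\textbf{Proof of Proposition \ref{p0}:} We reduce from the question whether a
graph with vertex set $J$ has an independent set of size $k$. Put
$N=k(3|J|+2)$. Let the next state be uniform on two states under every action.

Each vertex $j$ gives an action whose factors all equal $2^{N+1}$, except that
factor $j$ is further multiplied by $2^{-kN}$. Each edge $ij$ gives an action
whose factors all equal $4$, except that factor $i$ or factor $j$, according to
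the next state, is further multiplied by $2^{-N}$. The corresponding row sums of
$M_d(\theta)$ are $2^{N+1-kN\theta_j}$ and $2(2^{-N\theta_i}+2^{-N\theta_j})$.
The least of these equals $\rho_\X(\theta)$.

If $\theta$ is uniform on an independent set of size $k$, all row sums are at
least $2$. Conversely, suppose all row sums exceed $1/2$ for some $\theta$. Then
$\{j:\theta_j\ge3/N\}$ is independent, and every $\theta_j<(N+2)/(kN)$. If this
set had fewer than $k$ elements, we would get
\[
1=\sum_j\theta_j<\frac{(k-1)(N+2)}{kN}+\frac{3|J|}N\le1,
\]
a contradiction. \eop

\end{document}
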